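# Quantile Regression with Many Regressors under Lean Error Assumptions: Near-Minimax Rates and a Lattice-Based Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression asks of the random errors only that they put some mass near the quantile of interest. This paper studies what can be estimated, and what can be computed, from that information alone. Suppose that conditional mass $\alpha$ lies within distance $b(\alpha)$ on each side of the quantile, where $b$ is convex. Consider $s$-sparse median regression with $p$ standard normal regressors and $n\gg s\log p\,\log^2 n$ observations. We show that the minimax $L_2$ error is of order
$$b(n^{-1/2})+\sqrt{n/s}\;b(s/n),$$
up to constant and logarithmic factors in the arguments of $b$. The upper bound holds at every quantile level, for sub-Gaussian regressors whose projections have bounded densities. $L_1$-regularized quantile regression has error of order at most $b(C\sqrt{s\log p/n})$, which can be larger by a power of $n$, or infinite. Suppose that $s$ and $p$ grow as powers of $n$, that $b$ does not vanish superpolynomially fast, and that worst-case lattice problems are hard for quantum algorithms. We prove that no polynomial-time estimator can then reduce the argument of $b$ in the last bound by a power of $n$. Under the same growth and hardness assumptions, regression with a fraction $\alpha$ of noiseless responses, recorded to inverse-polynomial precision, needs $(s/\alpha^2)^{1-o(1)}$ observations in polynomial time. This is the conjectured threshold for that problem.

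KEY WORDS: Computational lower bound, heterogeneous data, $L_1$ penalty, lattice problems, minimax rate, quantile regression, sparsity.

## 1 Introduction

Quantile regression (QR), due to Koenker and Bassett (1978), is valued for how little it assumes. The errors may be heteroscedastic and may have no moments. What matters is their behavior near the quantile being estimated. With a fixed number of regressors this dependence is well understood: the estimation error is of the order of the distance within which the errors accumulate mass $n^{-1/2}$ (Knight (1998)).

This paper concerns the case of many regressors. Belloni and Chernozhukov (2011) proved that $L_1$-regularized quantile regression ($l_1$-QR) has error of order $\sqrt{s\log p/n}$ when $s$ of the $p$ coefficients are nonzero. Chen and Lee (2023) obtained this rate with an $L_0$ penalty. Our starting point is Wang (2019), who reduced the condition on the errors to a single local requirement: the conditional density is at least $m_0$ on a window $[-b_0,b_0]$. That paper also proved a nearly matching minimax lower bound, and remarked that $b_0$ may tend to zero.

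The lower bound in Wang (2019) comes from standard normal errors, so it does not reflect the local condition. It leaves open whether $l_1$-QR uses that condition efficiently. We address three questions.

- Given only local information on the errors, how accurately can the coefficients be estimated?
- Does $l_1$-QR attain this accuracy?
- If not, does any computationally feasible estimator?

Let $b(\alpha)$ be a distance within which the errors have conditional mass $\alpha$ on each side of zero. We take $b$ to be convex. In Wang (2019), $b(\alpha)=\alpha/m_0$ for $\alpha\le m_0b_0$ and $b(\alpha)=\infty$ beyond. The usual analysis bounds the error of $l_1$-QR by a multiple of $b(C\sqrt{s\log p/n})$.

The *first main contribution* is the minimax rate
$$b(n^{-1/2})+\sqrt{n/s}\;b(s/n),\tag{1}$$
up to constant and logarithmic factors in the arguments of $b$. The upper bound needs $n\gg s\log p\,\log^2n$ and sub-Gaussian regressors whose projections have bounded densities. It allows arbitrary heteroscedasticity. The lower bound is for the median and standard normal regressors. The estimator rests on a geometric fact: few well-separated hyperplanes can both balance the residual signs and pass close to an evenly spread set of observations.

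The *second main contribution* is a conditional lower bound for polynomial-time estimators, again for the median and standard normal regressors. We assume that worst-case lattice problems are hard for quantum algorithms, that $s$ and $p$ grow as powers of $n$, and that $b(n^{-2})$ is at least an inverse polynomial. Then no such estimator reduces the argument of $b$ in the bound for $l_1$-QR by a power of $n$. The hard instance has independent and identically distributed (i.i.d.) symmetric errors and a known support.

For the condition of Wang (2019) with fixed $m_0$, these results give three regimes, up to factors $n^{o(1)}$.

| Window $b_0$ | Minimax error | Polynomial time |
|---|---|---|
| above $\sqrt{s/n}$ | $\sqrt{s\log p/n}$ | attained by $l_1$-QR |
| between $n^{-1/2}+s/n$ and $\sqrt{s/n}$ | $\sqrt{s\log p/n}$ | error exceeds every power of $n$ (conditionally) |
| below $n^{-1/2}+s/n$ | infinite | infinite |

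The closest earlier work concerns *oblivious* contamination, where the errors are independent of the regressors and a fraction $\alpha$ of them are small (Tsakonas et al. (2014)). Convex estimators succeed with about $s/\alpha^2$ observations (Gao and Lafferty (2020), d'Orsi et al. (2021)). When the small errors are exactly zero, $O(s/\alpha)$ observations suffice in principle. Diakonikolas et al. (2025) proved that statistical query algorithms then need about $\sqrt s/\alpha^2$. The conjectured computational threshold is $s/\alpha^2$; see Compton and Schramm (2026), who show that convex M-estimators cannot go below it. Theorem 5.1 reaches this threshold in the exponent, for all polynomial-time algorithms, under the lattice assumption and at inverse-polynomial precision. Diakonikolas et al. (2026) give statistical query bounds for a different model of contamination in the response. Gupte et al. (2024) derive hardness of sparse regression from lattice problems using ill-conditioned designs.

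Section 2 sets up the problem. Section 3 gives the estimation error bounds, and Section 4 the minimax lower bound. Section 5 treats polynomial-time estimators. Section 6 works out two error classes, and Section 7 concludes. The proofs are in the appendix.

## 2 Quantile regression under a local error condition

### 2.1 Background

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$, where $X=(1,X_-')'\in\mathbb R^p$ and
$$Y=X'\beta^*+\epsilon,\qquad P(\epsilon\le0\mid X)=\tau .$$
Write $\beta=(\beta_1,\beta_-')'$. We assume hard sparsity throughout:
$$\beta^*\in\mathbb B_0(s)=\{\beta:\|\beta_-\|_0\le s-1\},\qquad 2\le s\le\min(n,p).$$
The case $s=p$ is included.

### 2.2 Three Basic Assumptions

Let $F(\cdot\mid X)$ be the conditional distribution function of $\epsilon$, and let $\kappa\ge1$ be a constant.

**Assumption 1.** For all $t>0$,
$$F(t\mid X)\ge\tau+\omega(t),\qquad F(-t\mid X)\le\tau-\omega(t).$$
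The function $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$ and $0<\omega(\infty)\le1/100$. It may depend on $n$.

**Assumption 2.** $E\exp(v'X_-)\le\exp(\kappa^2\|v\|_2^2/2)$ for all $v$.

**Assumption 3.** For every $k$ and all orthonormal $v_1,\dots,v_k$, the vector $(v_1'X_-,\dots,v_k'X_-)$ has a density bounded by $\kappa^k$.

Define
$$b(\alpha)=\inf\{t:\omega(t)\ge\alpha\},\qquad \inf\emptyset=\infty .$$
For a given law of $X$, the risk $\mathcal R(\widehat\beta)$ is the infimum of all $t$ such that
$$P(\|\widehat\beta_--\beta_-^*\|_2>t)\le1/4$$
for every $\beta^*\in\mathbb B_0(s)$ and every conditional error law satisfying Assumption 1. Put $\mathcal R^*=\inf_{\widehat\beta}\mathcal R(\widehat\beta)$. Unless stated otherwise, $c$ and $C$ denote small and large positive constants that depend only on $\kappa$ and may change between occurrences.

*Remark 1.* Let $m=\omega'$, which is nonincreasing. Assumption 1 holds if the conditional density is at least $m(|t|)$. The condition of Wang (2019) corresponds to $\omega(t)=m_0\min(t,b_0)$. Power functions $\omega$ appear in Knight (1998) and Steinwart and Christmann (2011). Concavity and the cap $1/100$ are used only in the lower bounds.

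*Remark 2.* Assumption 2 is that of Wang (2019). Assumption 3 holds for normal regressors whose covariance eigenvalues are bounded away from zero. It also holds for independent regressors with bounded densities (Rudelson and Vershynin (2015)). It excludes discrete regressors.

## 3 Estimation error bounds

### 3.1 $L_1$-regularized Quantile Regression

With $\rho_\tau(u)=u\{\tau-\mathrm I(u<0)\}$, the $l_1$-QR estimator $\widehat\beta^{QR}$ minimizes
$$n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-X_i'\beta)+\lambda\|\beta_-\|_1 .$$
The next bound is our benchmark. Its proof is the convexity argument of Belloni and Chernozhukov (2011) and Wang (2019), with the dependence on $\omega$ made explicit.

**Theorem 3.1** *Suppose Assumptions 1–3 hold. Let $\lambda=k_0\sqrt{\log p/n}$ for a suitable constant $k_0=k_0(\kappa)$. With probability at least $0.8$,*
$$\|\widehat\beta^{QR}-\beta^*\|_2\le C\,b\big(C\sqrt{s\log p/n}\big).$$

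### 3.2 A Short List of Candidates

Split the sample into two halves, with empirical measures $\mathbb P_1$ and $\mathbb P_2$. Put
$$\delta=\sqrt{s\log(ep/s)/n},\qquad \alpha_1=100C_1\delta^2\log n,$$
where $C_1$ is a universal constant fixed in the appendix. Choose a finite $b_1$ with $\omega(b_1)\ge\alpha_1$.

Let $\mathcal H$ be the class of sets $\{x:x'v_1>0,\ x'v_2>0\}$ with $\|v_1\|_0,\|v_2\|_0\le2s$. Call $\beta\in\mathbb B_0(s)$ a *candidate* if, for every $H\in\mathcal H$,
$$\big|\mathbb P_1\big[\mathrm I(X\in H)\{\mathrm I(Y\le X'\beta)-\tau\}\big]\big|\le2C_1\delta,\tag{2}$$
$$\mathbb P_1(X\in H,\ |Y-X'\beta|\le b_1)\ge\alpha_1/20\quad\text{whenever }\mathbb P_1(X\in H)\ge1/10.\tag{3}$$

Condition (2) is a form of regression depth (Rousseeuw and Hubert (1999)). Condition (3) asks for small residuals in every large region of $\mathcal H$. Let
$$r=C_2\,\delta\,b_1/\alpha_1,$$
where $C_2$ is a large constant depending on $\kappa$. A set is $r$-separated if its points are at Euclidean distance at least $r$ from each other.

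**Lemma 3.2** *Suppose Assumptions 1–3 hold and $\delta\log n\le c$. With probability at least $0.95$, $\beta^*$ is a candidate and every $r$-separated set of candidates has at most $\exp(C\log^2n)$ elements.*

*Remark 3.* The bound on the list size involves neither $s$ nor $p$. The use of anti-concentration to limit the number of hyperplanes with many small residuals comes from list-decodable regression (Karmalkar et al. (2019), Raghavendra and Yau (2020)). An argument of that kind gives only a coarse localization here. The factor $\delta$ in $r$ comes from comparing three candidates at a time. Where one hyperplane lies between the other two, the observations close to it are confined to a wedge, and (2) shows that the wedge has mass $O(\delta)$.

### 3.3 Estimation Error Bound

Let $\mathcal L$ be a maximal $r$-separated set of candidates. Choose $\alpha_2\ge C\log n/\sqrt n$ and a finite $b_2$ with $\omega(b_2)\ge\alpha_2$. Put $h=b_2+3\kappa r\sqrt{\log n}$. For $\beta,\tilde\beta\in\mathcal L$, define
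$$T(\beta,\tilde\beta)=\mathbb P_2\Big[\mathrm I\{|X'(\tilde\beta-\beta)|\ge2h\}\ \mathrm{sign}\{X'(\tilde\beta-\beta)\}\ \big\{\mathrm I\big(Y\le X'(\beta+\tilde\beta)/2\big)-\tau\big\}\Big].$$
The estimator $\check\beta$ maximizes $\min_{\tilde\beta\in\mathcal L}T(\beta,\tilde\beta)$ over $\beta\in\mathcal L$. If $\mathcal L$ is empty or infinite, set $\check\beta=0$. This step is a tournament in the style of Devroye and Lugosi (2001).

**Theorem 3.3** *Suppose Assumptions 1–3 hold and $\delta\log n\le c$. The following hold with probability at least $0.9$.*

*(i) (general regressors) We have $\|\check\beta-\beta^*\|_2\le C(r\sqrt{\log n}+b_2)$. In particular, the smallest admissible $\alpha_2,b_1,b_2$ give*
$$\|\check\beta-\beta^*\|_2\le C\Big\{b\Big(\frac{C\log n}{\sqrt n}\Big)+\sqrt{\frac ns}\;b\Big(\frac{Cs\log(ep/s)\log n}{n}\Big)\Big\}.$$

*(ii) (normal regressors) Suppose also that $X_-$ is normal, that $\alpha_2\ge n^{-1/2+\eta}$ for a fixed $\eta>0$, and that $n$ is large enough in terms of $(\kappa,\eta)$. Then*
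$$\|\check\beta_--\beta_-^*\|_2\le C\eta^{-1/2}(\delta b_1/\alpha_1+b_2).$$

*Remark 4.* The dimension is paid for in the first step, which needs only a window containing about $s$ observations, up to logarithms. The second step chooses from a short list, so it can detect a sign imbalance of nearly $n^{-1/2}$. The bound for $l_1$-QR instead needs a sign imbalance of $\sqrt{s\log p/n}$.

## 4 Minimax lower bounds for estimation

We next show that both terms in (1) are necessary.

**Theorem 4.1** *Let $\tau=1/2$ and $X_-\sim N(0,I)$. There is a universal $c>0$ such that, for every $\omega$ as in Assumption 1,*
$$\mathcal R^*\ge c\Big\{b\Big(\frac1{20\sqrt n}\Big)+\sqrt{\frac ns}\;b\Big(\frac s{100n}\Big)\Big\}.$$
*The bound also holds over the smaller class of errors with conditional density at least $m(|t|)$.*

*Remark 5.* By convexity, each term of (1) is at most $b(\sqrt{s/n})$. If $b$ is linear up to $C\sqrt{s\log p/n}$, we recover the near-optimality of $l_1$-QR found by Wang (2019). Section 6 shows how large the difference can be otherwise.

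## 5 Lower bounds for polynomial-time estimation

### 5.1 The Computational Assumption

We use the continuous learning with errors (CLWE) problem of Bruna et al. (2021). One observes independent pairs $(u_i,t_i)$ with $u_i\sim N(0,I_k)$. Under the null hypothesis, $t_i$ is uniform on $[0,1)$ and independent of $u_i$. Under the alternative,
$$t_i=\sqrt k\,w'u_i+e_i\pmod 1,\qquad e_i\sim N(0,k^{-2B}),$$
where $w$ is a uniformly random unit vector, drawn once.

**Hypothesis CLWE.** For every constant $B>0$ and every randomized test running in time polynomial in $k$, the difference between its acceptance probabilities under the two hypotheses tends to zero as $k\to\infty$.

Bruna et al. (2021) proved that a polynomial-time test with nonnegligible advantage gives polynomial-time quantum algorithms for two worst-case lattice problems. These are the decision shortest vector problem and the shortest independent vectors problem, each within a polynomial factor. In their notation our parameters are $\gamma=\sqrt{2\pi k}\ge2\sqrt k$ and $\beta=\sqrt{2\pi}k^{-B}$. Gupte et al. (2022) give a classical reduction to CLWE from ordinary learning with errors.

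As is usual in this literature, real numbers are represented with polynomially many bits, and exponentially small discretization errors are ignored. All numerical sequences in this section are assumed to be computable in polynomial time.

### 5.2 Can a Feasible Estimator Improve on $l_1$-QR?

Let $\lfloor\cdot\rceil$ denote rounding to the nearest integer, and let $\phi_\zeta$ be the $N(0,\zeta^2)$ density. For independent $G\sim N(0,1)$ and $e\sim N(0,\zeta^2)$, the variable $e+\lfloor\sigma G-e\rceil$ has the smooth symmetric density
$$f_{\sigma,\zeta}(t)=P(|\sigma G-t|\le1/2)\sum_{j\in\mathbb Z}\phi_\zeta(t-j).\tag{4}$$
It has narrow peaks at the integers, and the central peak has mass of order $1/\sigma$. It is a smoothed relative of the discrete Gaussian errors used by Diakonikolas et al. (2025).

**Theorem 5.1** *Assume Hypothesis CLWE. Fix $\eta\in(0,1)$ and $A\ge1$. Let $X_-\sim N(0,I)$, and suppose*
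$$n^\eta\le s\le n,\qquad s\le p\le n^A,\qquad n^\eta\sqrt{n/s}\le\sigma\le n^A .$$
*Let the errors be independent of $X$, in either of the following settings.*

*(i) The errors have density $f_{\sigma,\zeta}$ with $\zeta=n^{-A}$.*

*(ii) The errors are distributed as $\lfloor\sigma G\rceil$, and the responses are rounded to multiples of $n^{-A}$.*

*Then for every polynomial-time estimator there is a sequence $\beta^*\in\mathbb B_0(s)$, supported on the coordinates $2,\dots,s$, such that*
$$P(\|\widehat\beta_--\beta_-^*\|_2\le1/10)\to0 .$$

*Remark 6.* In (ii), a fraction $\alpha\asymp1/\sigma$ of the errors are exactly zero. The lower bound on $\sigma$ reads $n^{1+2\eta}\lesssim s/\alpha^2$, which is the threshold discussed in Section 1. We do not prove hardness at unlimited precision. There, lattice basis reduction can exploit exactly integer errors (Song et al. (2021)).

*Remark 7.* The proof embeds a CLWE instance of dimension $n^{\eta/2}$ in dimension $s-1$. It then chooses the integer parts of the responses using Gaussian noise whose covariance complements that of the unknown signal. Padding with Gaussian coordinates appears in Bruna et al. (2021). Complementary covariances are a known device in lattice cryptography (Peikert (2010), Brakerski and Döttling (2020)). Here the complementary covariance is positive semidefinite up to nearly $n=s\sigma^2$, which is why the exponent is sharp.

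The next theorem is the polynomial-time counterpart of Theorem 3.1.

**Theorem 5.2** *Assume Hypothesis CLWE. Fix $\eta\in(0,1)$ and $A\ge1$. Let $\tau=1/2$, $X_-\sim N(0,I)$, $n^\eta\le s\le n$ and $s\le p\le n^A$. Let $\omega$ be as in Assumption 1, with $b(n^{-2})\ge n^{-A}$. Then every polynomial-time estimator satisfies, for all large $n$,*
$$\mathcal R(\widehat\beta)\ge\frac1{10}\min\Big\{b\big(n^{-\eta}\sqrt{s/n}\big),\ n^A\Big\}.$$

## 6 Two classes of error distributions

In this section $\tau=1/2$, $X_-\sim N(0,I)$, $s=\lfloor n^a\rfloor$ and $p=\lfloor n^{a'}\rfloor$, with $0<a<1\le a'$. All exponents are fixed rational numbers, and constants may depend on them. We begin with the condition of Wang (2019).

**Corollary 6.1** *(shrinking window) Take risks over all errors with conditional median zero and conditional density at least $m_0$ on $[-b_0,b_0]$. Let $m_0>0$ be fixed and $b_0=n^{-\mu}$, $\mu>0$.*

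*(i) If $\mu<(1-a)/2$, then $\mathcal R^*\asymp m_0^{-1}\sqrt{s\log p/n}$, and $l_1$-QR attains this rate.*

*(ii) If $(1-a)/2<\mu<\min(1/2,1-a)$, then $\mathcal R^*\asymp m_0^{-1}\sqrt{s\log p/n}$ still holds. Under Hypothesis CLWE, the risk of every polynomial-time estimator eventually exceeds every fixed power of $n$.*

*(iii) If $\mu>\min(1/2,1-a)$, then $\mathcal R^*=\infty$ for all large $n$.*

The gap also occurs for a class that does not change with $n$.

**Corollary 6.2** *(errors concentrated at the median) Let $\omega(t)=\min(t,1)^\vartheta/100$ with $0<\vartheta<1$. Up to logarithmic factors,*
$$\mathcal R^*\asymp n^{-1/(2\vartheta)}+(s/n)^{1/\vartheta-1/2}.$$
*The risk of $l_1$-QR is $O\{(s\log p/n)^{1/(2\vartheta)}\}$. Under Hypothesis CLWE, for every $\eta>0$, every polynomial-time estimator has risk at least $n^{-\eta}(s/n)^{1/(2\vartheta)}$ for all large $n$.*

For example, let $\vartheta=1/2$ and $s=\lfloor\sqrt n\rfloor$. The minimax error is $n^{-3/4+o(1)}$. Under the hypothesis, the best polynomial-time error is $n^{-1/2+o(1)}$, and $l_1$-QR attains it.

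## 7 Concluding remarks

A local condition on the errors determines two rates when there are many regressors. The minimax rate depends on the error distribution at the mass levels $n^{-1/2}$ and $s/n$. Under the conditions of Theorem 5.2, the polynomial-time rate depends on it at the level $\sqrt{s/n}$. In that setting $l_1$-QR can be far from minimax, yet it is optimal among feasible estimators up to a factor $n^{o(1)}$ in the mass level.

The results have several limits. The lower bounds are for the median and standard normal regressors. The computational bounds are conditional, use an oscillating error density that depends on $n$, and do not capture the factor $\log p$. The estimator $\check\beta$ uses knowledge of $s$, $\kappa$ and two values of $b$. We have not treated discrete regressors or soft sparsity.

## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, 39:82–130.

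Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Brakerski, Z. and Döttling, N. (2020). Hardness of LWE on general entropic distributions. In *EUROCRYPT*.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. In *ACM Symposium on Theory of Computing*.

Chen, L.-Y. and Lee, S. (2023). Sparse quantile regression. *Journal of Econometrics*, 235:2195–2217.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J., and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. In *Advances in Neural Information Processing Systems*.

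Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

d'Orsi, T., Novikov, G., and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. In *International Conference on Machine Learning*.

Gao, C. and Lafferty, J. (2020). Model repair: robust recovery of over-parameterized statistical models. arXiv:2005.09912.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *IEEE Symposium on Foundations of Computer Science*.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. In *Theory of Cryptography Conference*.

Karmalkar, S., Klivans, A., and Kothari, P. (2019). List-decodable linear regression. In *Advances in Neural Information Processing Systems*.

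Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, 26:755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46:33–50.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. In *CRYPTO*.

Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. In *ACM-SIAM Symposium on Discrete Algorithms*.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association*, 94:388–402.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015:9594–9617.

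Song, M. J., Zadik, I., and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. In *Advances in Neural Information Processing Systems*.

Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17:211–225.

Tsakonas, E., Jaldén, J., Sidiropoulos, N. D., and Ottersten, B. (2014). Convergence of the Huber regression M-estimate in the presence of dense outliers. *IEEE Signal Processing Letters*, 21:1211–1214.

Wang, L. (2019). $L_1$-regularized quantile regression with many regressors under lean assumptions. Working paper, University of Minnesota.

## A Proofs of the main theorems

We first record a consequence of Assumptions 2 and 3. For $\gamma\ne0$ and $t>0$,
$$P(|X'\gamma|\le t)\le2\kappa\sqrt{t/\|\gamma\|_2}.\tag{5}$$
To see this, normalize $\|\gamma\|_2=1$. We may assume $t\le1/4$. Assumption 3 bounds the probability by $2\kappa t/\|\gamma_-\|_2$, which suffices if $\|\gamma_-\|_2\ge1/2$. Otherwise $|\gamma_1|\ge3/4$, so the event forces $|X_-'\gamma_-|\ge1/2$. By Markov's inequality this has probability at most $2\kappa\|\gamma_-\|_2$. The geometric mean of the two bounds gives (5).

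**Proof of Theorem 3.1.** Put $\widehat\gamma=\widehat\beta^{QR}-\beta^*$ and
$$Q_n(\gamma)=n^{-1}\sum_i\{\rho_\tau(\epsilon_i-X_i'\gamma)-\rho_\tau(\epsilon_i)\},\qquad Q(\gamma)=EQ_n(\gamma).$$
The vector $S_n=n^{-1}\sum_iX_i\{\mathrm I(\epsilon_i\le0)-\tau\}$ is a subgradient of $Q_n$ at zero. Its summands are centered and sub-Gaussian. For large $k_0$, therefore, $\|S_n\|_\infty\le\lambda/2$ with probability at least $0.9$.

Let $S$ consist of the intercept and the support of $\beta^*$. On this event,
$$0\ge-\tfrac\lambda2\|\widehat\gamma\|_1+\lambda(\|\widehat\gamma_{S^c}\|_1-\|\widehat\gamma_S\|_1),$$
so $\|\widehat\gamma\|_1\le4\sqrt s\|\widehat\gamma\|_2$.

Fix $\alpha>0$ with $b(\alpha)<\infty$ and put $R=32\kappa^2b(\alpha)$. Symmetrization, contraction (Ledoux and Talagrand (1991)) and Markov's inequality give, with probability at least $0.9$,
$$\sup_{\|\gamma\|_1\le4\sqrt sR}|Q_n(\gamma)-Q(\gamma)|\le CR\sqrt{s\log p/n}.$$
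Suppose both events hold and $\|\widehat\gamma\|_2>R$. Put $\gamma=R\widehat\gamma/\|\widehat\gamma\|_2$. By convexity of the penalized objective, $Q_n(\gamma)\le\lambda\|\gamma\|_1$. Hence $Q(\gamma)\le CR\sqrt{s\log p/n}$. On the other hand, Assumption 1 and (5) give
$$Q(\gamma)=E\int_0^{X'\gamma}\{F(t\mid X)-\tau\}\,dt\ge\alpha\,b(\alpha)\,P\{|X'\gamma|\ge2b(\alpha)\}\ge\frac{\alpha R}{64\kappa^2}.$$
This is a contradiction when $\alpha$ is a large multiple of $\sqrt{s\log p/n}$. $\square$

**Proof of Lemma 3.2.** Write $\alpha=\alpha_1$ and $S_\beta=\{|Y-X'\beta|\le b_1\}$.

*Step 1: population properties of candidates.* Consider the sets $\{X\in H\}$, $\{X\in H,\,Y\le X'\beta\}$ and $\{X\in H\}\cap S_\beta$, for $H\in\mathcal H$ and $\beta\in\mathbb B_0(s)$. Each is an intersection of at most four halfspaces, each involving at most $2s+1$ coordinates of $(X,Y)$. Sauer's lemma and a count of supports bound the VC dimension of this class by a universal multiple of $s\log(ep/s)=n\delta^2$.

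We apply the additive and relative Vapnik–Chervonenkis inequalities (Boucheron et al. (2005), Sections 3 and 5). For a universal $C_1\ge1$, with probability at least $0.95$, every set $D$ in the class satisfies
$$|\mathbb P_1D-PD|\le C_1\delta,\qquad PD\le2\mathbb P_1D+C_1\delta^2\log n,\qquad \mathbb P_1D\le2PD+C_1\delta^2\log n .$$
We work on this event. Note that $C_1\delta^2\log n=\alpha/100$. Since $\delta\log n\le c$, we also have $C_1\delta\le1/60$ and $\alpha\le\delta$.

The vector $\beta^*$ satisfies (2), because the population mean is zero. If $\mathbb P_1(X\in H)\ge1/10$, then $P(X\in H)\ge1/12$. Assumption 1 then gives $P(\{X\in H\}\cap S_{\beta^*})\ge\alpha/6$, and (3) follows. So $\beta^*$ is a candidate.

In the other direction, every candidate $\beta$ satisfies
$$P(\{X\in H\}\cap S_\beta)\ge\bar\alpha:=\alpha/50\quad\text{whenever }H\in\mathcal H,\ P(X\in H)\ge1/8.\tag{6}$$
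The population version of (2) holds with bound $4C_1\delta$. Apply it to two candidates $\beta,\tilde\beta$ with $H=\{x:x'(\tilde\beta-\beta)>0\}$ and subtract. This gives
$$P(X'\beta<Y\le X'\tilde\beta)\le8C_1\delta.\tag{7}$$

*Step 2: few candidates lie near any subspace of small dimension.* The class $\mathcal H$ contains $\{x:x_1>0\}$, so $P(S_\beta)\ge\bar\alpha$ for each candidate. Put $R=32\kappa^2b_1/\bar\alpha^4$. If $\|\beta-\tilde\beta\|_2\ge R$, then (5) gives
$$P(S_\beta\cap S_{\tilde\beta})\le P\{|X'(\beta-\tilde\beta)|\le2b_1\}\le\bar\alpha^2/2 .$$
If there were $J=\lceil2/\bar\alpha\rceil$ candidates that are $R$-separated, Bonferroni's inequality would give
$$1\ge J\bar\alpha\{1-(J-1)\bar\alpha/4\}>1 .$$
Hence at most $2/\bar\alpha$ balls of radius $R$ cover all candidates.

Let $\mathcal L$ be an $r$-separated set of candidates. It is bounded and hence finite; let $K$ be its size. Put $k=\lceil\log n\rceil\ge2$, and let $V$ be a subspace of dimension at most $k$. The points of $\mathcal L$ within distance $r/4$ of $V$ have $(r/2)$-separated projections onto $V$. By a volume comparison, their number is at most
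$$N=(2/\bar\alpha)(1+4R/r)^k .$$
Since $r\ge b_1$ and $\bar\alpha\ge1/n$, we have $\log N\le C\log^2n$.

*Step 3: a large list has dispersed fitted values.* Let $\nu$ be uniform on $\mathcal L$ and define
$$q(x)=\sup_y\nu\{\beta:|y-x'\beta|\le b_1\}.$$
Draw $\beta^0,\dots,\beta^{k-1}$ independently from $\nu$. For each $x$,
$$q(x)^k\le\nu^{\otimes k}\big\{|x'(\beta^j-\beta^0)|\le2b_1,\ 1\le j<k\big\}.\tag{8}$$
Let $\mathbf e_1$ be the intercept direction. By Step 2, with probability at least $1-kN/K$, every $\beta^j$ with $j\ge1$ is farther than $r/4$ from the span of $\mathbf e_1,\beta^0,\dots,\beta^{j-1}$.

For such draws, the slope vectors $v_j=(\beta^j-\beta^0)_-$ have Gram–Schmidt lengths at least $r/4$. By Assumption 3, $(X_-'v_j)_{1\le j<k}$ then has density at most $(4\kappa/r)^{k-1}$. The event in (8) confines this vector to a cube of side $4b_1$. Therefore
$$Eq(X)^k\le\theta^{k-1}+kN/K,\qquad \theta=\frac{16\kappa b_1}r=\frac{16\kappa}{C_2}\cdot\frac\alpha\delta .$$

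Suppose, for a contradiction, that $K\ge kN\theta^{-(k-1)}$. We have $n^{-1/2}\le\alpha/\delta\le1$ and $k\ge\max(2,\log n)$. For $C_2\ge16\kappa$ it follows that
$$\{Eq(X)^k\}^{1/k}\le2\theta^{1-1/k}\le c_0\,\alpha/\delta,\qquad c_0=4(16\kappa/C_2)^{1/2}.\tag{9}$$
We can make $c_0$ as small as we wish by enlarging $C_2$.

*Step 4: three candidates.* Draw $\beta^1,\beta^2,\beta^3$ independently from $\nu$, and let
$$H=\{x:x'\beta^1+b_1<x'\beta^2<x'\beta^3-b_1\}.$$
The constants can be absorbed in the intercept, so $H\in\mathcal H$. At a given $x$, the three fitted values are more than $b_1$ apart with probability at least $1-3q(x)$. All six orderings are equally likely. If $c_0\le1/30$, then
$$E_\nu P(X\in H)\ge(1-3c_0)/6\ge0.15 .$$
Hence $P(X\in H)\ge1/8$ with $\nu^{\otimes3}$-probability at least $1/40$. By (6),
$$E_\nu P(\{X\in H\}\cap S_{\beta^2})\ge\alpha/2000 .$$

On $\{X\in H\}\cap S_{\beta^2}$ we have $X'\beta^1<Y\le X'\beta^3$. Integrate over $\beta^2$ first, and then apply Hölder's inequality with (7) and (9):
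$$\frac\alpha{2000}\le E_\nu E\big[\mathrm I(X'\beta^1<Y\le X'\beta^3)\,q(X)\big]\le(8C_1\delta)^{1-1/k}\,\frac{c_0\alpha}\delta\le16C_1c_0\,\alpha .$$
The last step uses $\delta^{-1/k}\le2$. For small $c_0$ this is impossible. So $K<kN\theta^{-(k-1)}\le\exp(C\log^2n)$. $\square$

**Proof of Theorem 3.3.** Condition on a first half-sample in the event of Lemma 3.2. By maximality, some $\beta^0\in\mathcal L$ satisfies $\|\beta^0-\beta^*\|_2\le r$. Assumption 2 gives
$$P\{|X'(\beta^0-\beta^*)|>3\kappa r\sqrt{\log n}\}\le1/n .$$
Take $x$ outside this exceptional event, and $\tilde\beta\in\mathcal L$. If $x'(\tilde\beta-\beta^0)\ge2h$, then $x'(\beta^0+\tilde\beta)/2\ge x'\beta^*+b_2$. If $x'(\tilde\beta-\beta^0)\le-2h$, then $x'(\beta^0+\tilde\beta)/2\le x'\beta^*-b_2$. By Assumption 1,
$$ET(\beta^0,\tilde\beta)\ge\alpha_2\,\pi(\tilde\beta)-2/n,\qquad\text{where }\pi(\tilde\beta)=P\{|X'(\tilde\beta-\beta^0)|\ge2h\}.$$

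Apply Hoeffding's inequality and a union bound over $\mathcal L$. With probability at least $0.95$,
$$T(\beta^0,\tilde\beta)\ge\alpha_2\pi(\tilde\beta)-t_n\quad\text{for all }\tilde\beta\in\mathcal L,\qquad t_n=C\log n/\sqrt n .$$
In particular $\min_{\tilde\beta}T(\beta^0,\tilde\beta)\ge-t_n$. The definition of $\check\beta$ then gives $T(\check\beta,\beta^0)\ge-t_n$. Since $T$ is antisymmetric, $T(\beta^0,\check\beta)\le t_n$. We conclude that
$$\pi(\check\beta)\le2t_n/\alpha_2.\tag{10}$$

(i) The constant in the choice of $\alpha_2$ is taken so that $\alpha_2\ge4t_n$. Then (5) and (10) give $\|\check\beta-\beta^0\|_2\le32\kappa^2h$, which proves the first claim. The second follows from $r\sqrt{\log n}\le Cb_1/\delta\le Cb_1\sqrt{n/s}$.

(ii) Put $\gamma=\check\beta-\beta^0$, and let $\varsigma$ be the standard deviation of $X_-'\gamma_-$ for an independent $X$. Assumption 3 gives $\varsigma\ge c\|\gamma_-\|_2$. By symmetry of the normal law and (10), for large $n$,
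$$P\{N(0,\varsigma^2)\ge2h\}\le\pi(\check\beta)\le n^{-\eta/2}.$$
Hence $\varsigma\le Ch/\sqrt{\eta\log n}\le C\eta^{-1/2}(r+b_2)$. $\square$

**Proof of Theorem 4.1.** We prove the two bounds separately. In each part, $\Delta$ may be taken equal to the relevant value of $b$, or arbitrarily large if that value is infinite.

*First term.* Let $\omega(\Delta)\le1/(20\sqrt n)$. For $j=0,1$, we construct a model with conditional median $j\Delta x_2$. Given $x$, put $u=\Delta x_2$ and
$$g(y)=m(|y|)+m(|y-u|).$$
The mass of $g$ is at most $0.04$. Choose one unit interval to the left of both $0$ and $u$, and one to the right. Under hypothesis $j$, the conditional density of $Y$ is $g$ plus uniform densities on these intervals, with respective weights
$$\tfrac12-\int_{-\infty}^{ju}g\qquad\text{and}\qquad\tfrac12-\int_{ju}^\infty g .$$
The median is $ju$, and the error density is at least $m(|t|)$.

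All weights are at least $0.46$, and each changes by $2\omega(|u|)$ between the hypotheses. By concavity, $\omega(|u|)\le\max(1,|x_2|)\,\omega(\Delta)$. So the conditional chi-square divergence is at most $18\omega(\Delta)^2(1+x_2^2)$. The Kullback–Leibler divergence between the samples is thus at most $36n\omega(\Delta)^2\le0.09$. By Pinsker's inequality, every estimator has slope error at least $\Delta/2$ with probability above $1/4$ under one of the hypotheses.

*Second term.* Put $\alpha=s/(100n)$, let $\omega(\Delta)\le\alpha$, and set $\sigma=\Delta/(5\alpha)$. Let $\bar m(t)=\min\{m(|t|),\alpha/\Delta\}$. By concavity, $\bar m(t)=m(|t|)$ for $|t|>\Delta$. Define the symmetric density
$$f(t)=m(|t|)\,\mathrm I(|t|\le\Delta)+3(\bar m*\phi_\sigma)(t)+w_0\,\phi_\sigma(t),\tag{11}$$
where $w_0\ge0.92$ makes the total mass one.

For $|t|\le\sigma$, the last term is at least $\alpha/\Delta\ge\bar m(t)$. For $|t|>\sigma$, monotonicity gives
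$$(\bar m*\phi_\sigma)(t)\ge\bar m(t)\,P(0\le G\le1)\ge\bar m(t)/3 .$$
Hence $f(t)\ge m(|t|)$. Take i.i.d. errors with density $f$, independent of $X$.

An error comes from the first term of (11) with probability at most $2\alpha$. Otherwise it has the form $V+\sigma G$ with $V$ and $G$ independent. Reveal to the statistician the type of each error, the errors of the first type, and the variables $V$. What remains is a regression with $N(0,\sigma^2)$ errors and $N_0$ noiseless observations, where $EN_0\le s/50$.

Let $d=s-1$. Give the first $d$ slopes the prior $N(0,\sigma^2I_d/n)$, and set the other coefficients to zero. Let $\mathbb X$ be the corresponding $n\times d$ design matrix. With probability at least $0.92-e^{-n/2}>1/2$, we have $N_0\le d/2$ and $\|\mathbb X\|_{op}\le3\sqrt n$.

On this event the posterior is normal on an affine subspace of dimension at least $d/2$. Its variance is at least $\sigma^2/(10n)$ in every direction of that subspace. By Anderson's inequality, for a small universal $c$, every ball of radius $c\sigma\sqrt{d/n}$ has posterior probability at most $0.1$. Hence
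$$\mathcal R^*\ge c\sigma\sqrt{d/n}\ge c\Delta\sqrt{n/s}.\qquad\square$$

**Proof of Theorem 5.1.** (i) Let $d=s-1$ and $k=\lfloor n^{\eta/2}\rfloor$. Give the first $d$ slopes the prior $N(0,n^2I_d)$, and set the other coefficients to zero. Let $\pi_n$ be the probability, under this prior, that the slope error is at most $1/10$. It suffices to show that $\pi_n\to0$. We build a CLWE test from the estimator.

Choose $B$ so that $k^{-B}\le\zeta$ for large $n$, and take $2n$ CLWE pairs $(u_i,t_i)$. By adding independent normal noise to $t_i$, we may assume that $e_i\sim N(0,\zeta^2)$. This leaves the null distribution unchanged. The distributional claims in Steps 1–3 refer to the alternative.

*Step 1: raising the dimension.* Draw independently a Haar orthogonal $d\times d$ matrix $O$, a variable $L\sim(4k/d)\chi^2_d$, and vectors $z_i\sim N(0,I_{d-k})$. Put $\ell=\sqrt{\max(L-k,0)}$ and
$$x_i=O(u_i',z_i')',\qquad \bar t_i=t_i+\ell z_{i1}\pmod 1 .$$
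Then
$$\bar t_i=x_i'\xi+e_i\pmod 1,\qquad \xi=O(\sqrt k\,w',\ell,0,\dots,0)' .$$
Given $(O,w,L)$, the $x_i$ are i.i.d. $N(0,I_d)$. So $\xi$, the $x_i$ and the $e_i$ are mutually independent.

The vector $\xi$ is spherically symmetric with squared norm $\max(L,k)$. Its law is therefore within total variation distance $P(\chi_d^2<d/4)=o(1)$ of $N(0,4kI_d/d)$. At this cost, we take $\xi$ to be exactly normal.

*Step 2: choosing the integer parts.* Let $\mathbb X$ have rows $x_1',\dots,x_n'$. If $\|\mathbb X\|_{op}>3\sqrt n$, stop and declare the null; this has probability $o(1)$. Otherwise, for large $n$,
$$(4k/d)\|\mathbb X\|_{op}^2\le72kn/s\le\sigma^2 .$$
We can thus use fresh randomness to draw
$$g\sim N\big(0,\ \sigma^2I_n-(4k/d)\mathbb X\mathbb X'\big).$$
Let $y_i$ be the point of $\bar t_i+\mathbb Z$ nearest to $g_i$. Then
$$y_i=x_i'\xi+\epsilon_i,\qquad \epsilon_i=e_i+\lfloor g_i-x_i'\xi-e_i\rceil .$$
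Given $\mathbb X$ and the $e_i$, the vectors $g$ and $\mathbb X\xi$ are independent and normal, and $g-\mathbb X\xi\sim N(0,\sigma^2I_n)$. Therefore, given $\mathbb X$, the $\epsilon_i$ are i.i.d. with density (4).

*Step 3: decoupling the coefficients from the errors.* The errors just constructed are dependent on $\xi$. Draw an independent $\psi\sim N(0,n^2I_d)$ and put
$$Y_i=y_i+x_i'\psi=x_i'(\xi+\psi)+\epsilon_i .$$
Given $(\mathbb X,\epsilon,\xi)$, the vector $\xi+\psi$ has law $N(\xi,n^2I_d)$. This is within total variation distance $\|\xi\|_2/n$ of $N(0,n^2I_d)$, and $E\|\xi\|_2/n\le2\sqrt k/n\to0$. Thus the joint law of design, errors and coefficients is within $o(1)$ of the model with our prior.

Add an intercept column and $p-s$ independent standard normal columns. Run the estimator, and subtract $\psi$ from its first $d$ slopes to obtain $\widehat\xi$. With probability at least $\pi_n-o(1)$, we have $\|\widehat\xi-\xi\|_2\le1/10$.

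*Step 4: the test.* Declare the alternative if $\bar t_i-x_i'\widehat\xi$ is within $1/4$ of an integer for at least three quarters of the indices $n<i\le2n$.

Under the alternative, the unused $(x_i,e_i)$ are independent of $(\xi,\widehat\xi)$. If $\|\widehat\xi-\xi\|_2\le1/10$, each index passes independently with probability at least
$$P\{|N(0,0.01+\zeta^2)|\le1/4\}\ge0.9 .$$
Under the null, the unused $\bar t_i$ are uniform and independent of $(x_i,\widehat\xi)$, so each index passes with probability $1/2$. The test therefore declares the alternative with probability at least $\pi_n-o(1)$ when it holds, and at most $e^{-n/8}$ under the null.

All steps take time polynomial in $k$. Given $k$, run the test for each of the polynomially many $n$ with $\lfloor n^{\eta/2}\rfloor=k$, and declare the alternative if any run does. The error under the null still tends to zero. Hypothesis CLWE now forces $\pi_n\to0$.

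(ii) Apply the proof of (i) with $\zeta=n^{-A-2}$ to the estimator that first rounds its responses. Couple the errors $e+\lfloor\sigma G-e\rceil$ and $\lfloor\sigma G\rceil$ through the same $G$.

A normal variable with variance at least one lies within distance $t$ of a given grid of mesh $h_0\le1$ with probability at most $Ct/h_0$. Hence $\lfloor\sigma G-e\rceil=\lfloor\sigma G\rceil$ except with probability $O(\zeta)$. If $\|\beta^*\|_2\ge1$, adding $e$ changes the rounded response with probability $O(\zeta n^A)=O(n^{-2})$. The prior gives $\|\beta^*\|_2\ge1$ with probability tending to one. So the two rounded samples coincide with probability tending to one. $\square$

**Proof of Theorem 5.2.** Let $\Delta$ be the minimum in the statement, and put
$$\sigma=n^{\eta/2}\sqrt{n/s},\qquad\zeta=n^{-2A}.$$
Measure the response in units of $\Delta$. In these units, the assumptions give $\sigma\omega(1)\le n^{-\eta/2}$ and $\omega(\zeta)\le n^{-2}$.

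Let $\epsilon$ have density (4), and let $n$ be large. Keeping only the term $j=0$ gives $P(0<\epsilon\le\zeta)\ge0.08/\sigma$. Since $|\epsilon-\sigma G|\le1/2$, for $t\ge2$ we also have
$$P(0<\epsilon\le t)\ge P(1/2<\sigma G\le t-1/2)\ge0.12\min(1,t/\sigma).$$
Thus, for all $t\ge\zeta$,
$$P(0<\epsilon\le t)\ge0.04\min\{1,\max(1,t)/\sigma\}\ge2\,\omega(t).$$
The last step uses $\omega(t)\le\min\{1/100,\ \max(1,t)\,\omega(1)\}$.

It follows that the symmetric density
$$\{1-2\omega(\zeta)\}f_{\sigma,\zeta}(t)+m(|t|)\,\mathrm I(|t|\le\zeta)$$
satisfies Assumption 1. A sample with these errors is within total variation distance $2n\omega(\zeta)\le2/n$ of a sample with errors (4). Apply Theorem 5.1(i) with the constants $\eta/2$ and $2A$, and return to the original units. $\square$

**Proof of Corollary 6.1.** For large $n$, the class satisfies Assumption 1 with $\omega(t)=m_0\min(t,b_0)$. Also $\log(ep/s)\asymp\log p$. Part (iii) follows from Theorem 4.1, and the upper bound in (i) from Theorem 3.1.

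For the upper bound in (ii), apply Theorem 3.3(ii) with $\alpha_2=n^{-1/2+\eta}$, where $0<\eta<\min(1/2-\mu,a/2)$. For large $n$ we have $\alpha_1,\alpha_2\le m_0b_0$ and $\alpha_2\le\delta$. Taking $b_j=\alpha_j/m_0$ gives an error of order $\delta/m_0$.

For the minimax lower bound in (i) and (ii), use (11) without its first term, with $\bar m(t)=m_0\mathrm I(|t|\le b_0)$ and $\sigma=1/(5m_0)$. The same calculation shows that this density is at least $\bar m$. Revealing $V$ reduces the problem to sparse regression with $N(0,\sigma^2)$ errors. In that problem, Fano's inequality shows that every estimator has slope error at least $c\sigma\sqrt{s\log(p/s)/n}$ with probability at least $1/2$, for some $\beta^*\in\mathbb B_0(s)$ (Raskutti et al. (2011); Wang (2019), proof of Theorem 4.1).

For the computational claim in (ii), fix a rational $\eta$ with $0<\eta<\min\{a,\mu-(1-a)/2\}$ and any integer $A\ge\max(a',2)$. Put $\sigma=n^\eta\sqrt{n/s}$ and $\zeta=n^{-A}$. Multiply the responses in Theorem 5.1(i) by $b_0n^A$. By (4), the resulting error density is at least $c/(\sigma b_0)$ on $[-b_0,b_0]$. This exceeds $m_0$ for large $n$, because $\sigma b_0\to0$. Every polynomial-time estimator therefore has risk at least $n^{A-\mu}/10$ for large $n$, and $A$ is arbitrary. $\square$

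**Proof of Corollary 6.2.** Here $b(\alpha)=(100\alpha)^{1/\vartheta}$ for $\alpha\le1/100$. Substitute this into Theorems 3.1, 3.3(i), 4.1 and 5.2. In Theorem 5.2, take $A\ge\max(a',2/\vartheta)$ and a sufficiently small $\eta$. $\square$
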